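# Lossless Composition for Pointwise Maximal Leakage Below the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms that are optimal under pointwise maximal leakage (PML) are tuned to one prior, and running several of them independently can disclose the secret completely. In this paper, we show that a data holder can prevent this by correlating the randomness of the releases, without altering any one of them. We assume finite alphabets, a known prior, and mechanisms that are not chosen in response to earlier outputs. If $k$ mechanisms satisfy $\varepsilon_j$-PML with every $\varepsilon_j<\log\varphi\approx0.481$, where $\varphi$ is the golden ratio, then they have a coupling whose joint leakage is bounded in terms of the budgets alone. For budgets of at most $0.4$ with sum $S$, the bound is $S+6\sum_j\varepsilon_j^2+2\log(S+6)+3$. Its leading term is optimal, and the coupling can be sampled exactly with an expected polynomial number of arithmetic operations. The threshold $\log\varphi$ is sharp. More generally, for every $\varepsilon>0$ we determine the fraction of $k$ optimal sub-convex utilities that one mechanism can always retain with leakage bounded in terms of $k$. Below the threshold, we also couple mechanisms that arrive one at a time, given a bound on their number.

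## I. Introduction

Personal data is rarely released only once. The same record serves different recipients with different purposes, and the recipients may later pool what they have seen. Differential privacy handles this through composition theorems [3], [4]: each release is designed on its own, and the budgets are added afterwards.

*Pointwise maximal leakage* (PML) [2] bounds the advantage that any single output gives to an adversary who knows the prior. Grosse, Saeidian and Oechtering [1] studied the corresponding design problem for sub-convex utility functions. They found optimal mechanisms in closed form in several cases, gave a linear program for computing others, and proposed these mechanisms as components of larger systems with strict PML guarantees.

Building such systems requires a way to combine the components. In the *high-privacy regime* this is easy, since one mechanism is optimal for every sub-convex utility [1, Theorem 3]. On $N$ symbols, however, that regime requires $\varepsilon<\log\frac{N}{N-1}$. Outside it, different utilities call for different mechanisms, whose outputs may rule out some values of the secret. Several such outputs together can rule out all values but one.

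The known composition theorem for PML [2, Section III-B] avoids this by bounding the leakage of each new release conditionally on the earlier outputs. A mechanism designed for the original prior need not meet this requirement. This leaves a basic question: *can separately designed PML mechanisms be released together, each one unchanged, at a total cost close to the sum of their budgets?*

We show that they can when the budgets are small and one party generates all the releases, as a user does in the local model. We also locate the budget beyond which no bound is possible.

### A. Overview and Contributions

All results concern the almost-sure PML guarantee, finite alphabets, a known prior, and mechanisms that do not depend on earlier outputs. Our leakage bounds do not depend on the prior or the alphabet sizes.

- **Lossless composition.** Mechanisms with budgets $\varepsilon_j<\log\varphi$ have a coupling with leakage at most $4S+O(1)$, where $S=\sum_j\varepsilon_j$ and the constant depends on the distance to the threshold. The leakage is at most $(1+o(1))S$ as $\max_j\varepsilon_j\to0$ and $S\to\infty$.
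- **Lower bounds.** The leading term $S$ cannot be reduced. For certain fixed budgets, the cost per release is strictly larger than the budget.
- **A sharp threshold and the exact loss above it.** The supremum of the fractions of optimal sub-convex utility that can always be retained is $1$ for $e^\varepsilon\le\varphi$, then $1/(e^\varepsilon(e^\varepsilon-1))$ up to $e^\varepsilon=2$, and $e^{-\varepsilon}$ thereafter.
- **Sequential releases.** Below the threshold, up to $k$ mechanisms can be answered as they arrive, with $k$ known in advance. The leakage is at most $7S+2\log k$ plus a constant that depends on the distance to the threshold.

### B. Other Related Works

Maximal leakage, which averages over outputs, is subadditive under independent releases [5]. The almost-sure PML guarantee is a bound on max-information, whose composition rule [7] also needs control of each release beyond the original prior. Rogers et al. [8] show that max-information bounds restricted to product priors can fail to compose. Bai et al. [9] exhibit similar collapses for Pufferfish privacy and study conditions that prevent them. One can also require PML for a whole set of priors [10], which restricts the individual mechanisms. We leave the individual mechanisms unchanged.

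Correlating releases while preserving their marginals is an established idea for publishing the same data at several noise levels [11], [12]. Taylor et al. [13] optimize sequential releases to colluding recipients under mutual information constraints. We are not aware of an earlier coupling theorem for arbitrary PML mechanisms.

Our construction borrows several ideas. Hiding a secret behind a decoy is familiar from location privacy [14]. Lemma 1 is a feasibility result for capacity-constrained transport [15], proved by the max-flow min-cut theorem [16]. Replacing bad outputs is reminiscent of resampling in [17], and the recursive coin in Algorithm 1 is in the spirit of Bernoulli factories [18].

### C. Outline of the Paper

Section II collects definitions, and Section III formulates the composition problem. Section IV presents the results, and Section V concludes. The longer proofs are in the Appendix.

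## II. Preliminaries

### A. Notation

All sets are finite, logarithms are natural, and $[k]=\{1,\dots,k\}$. We write $\varphi=(1+\sqrt5)/2$. The secret $X$ has a prior $\pi$ with full support on $\mathcal X$, and $N=|\mathcal X|$. A *mechanism* is a kernel $K(y|x)$ from $\mathcal X$ to an output alphabet. Its output distribution is $P_K(y)=\sum_x\pi(x)K(y|x)$, and outputs of probability zero are ignored.

For a measure $\sigma$ and a kernel $T$, we write $(\sigma T)(y')=\sum_y\sigma(y)T(y'|y)$. The total mass of $\sigma$ is $|\sigma|$, and its restriction to a set $B$ is $\sigma\mathbf 1_B$. Inequalities between measures are pointwise.

### B. Pointwise Maximal Leakage

By [2, Theorem 1], the PML of an output $y$ is

$$\ell(X\to y)=\log\max_x\frac{K(y|x)}{P_K(y)}.$$

We call $\varepsilon_m(K)=\max_y\ell(X\to y)$ the *leakage* of $K$. The mechanism satisfies *$\varepsilon$-PML* if $\varepsilon_m(K)\le\varepsilon$. All budgets in this paper are positive.

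A *factorization* of $K$ is a representation

$$K(y|x)=w(y)f(x,y),\qquad w(y)>0,\quad 0\le f(x,y)\le1 .$$

We think of $1-f(x,y)$ as the degree to which $y$ rules out $x$. An $\varepsilon$-PML mechanism has the *standard factorization* $w=e^\varepsilon P_K$, in which $f(\cdot,y)$ is $e^{-\varepsilon}$ times the lift vector of [1]. It satisfies

$$\sum_z\pi(z)f(z,y)=e^{-\varepsilon},\qquad \sum_yP_K(y)f(z,y)=e^{-\varepsilon}. \tag{1}$$

Since $K(y|x)\le w(y)$, it also satisfies, for all $x,z\in\mathcal X$,

$$\sum_yK(y|x)\bigl(1-f(z,y)\bigr)\le\min\{1,e^\varepsilon-1\}. \tag{2}$$

### C. Sub-convex Utility Functions

As in [1], [6], a utility is *sub-convex* if $U(K)=\sum_y\mu(K(y|\cdot))$ for a positively homogeneous and subadditive function $\mu:\mathbb R_+^N\to\mathbb R_+$. By subadditivity, merging outputs cannot increase $U$. We write

$$U^*(\varepsilon)=\max\{U(K):\varepsilon_m(K)\le\varepsilon\}.$$

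The maximum is attained, since $N$ outputs suffice and the feasible mechanisms then form a polytope [1, Theorem 1 and Lemma 1].

## III. The Composition Problem

### A. Problem Formulation

**Definition 1 (Coupling).** Let $K_1,\dots,K_k$ be mechanisms with output alphabets $\mathcal Y_1,\dots,\mathcal Y_k$. A *coupling* is a mechanism $Q$ from $\mathcal X$ to $\prod_j\mathcal Y_j$ such that the $j$th marginal of $Q(\cdot|x)$ is $K_j(\cdot|x)$ for every $j$ and $x$.

The recipient of the $j$th coordinate sees exactly the channel $K_j$, whatever the value of the secret. In this sense a coupling is lossless. The leakage $\varepsilon_m(Q)$ measures what all recipients learn together. The randomness used to generate the outputs is kept private.

We also consider a weaker requirement that only involves utilities.

**Definition 2 (Retention).** A fraction $\rho\in[0,1]$ is *achievable at $\varepsilon$* if there is a finite function $\Gamma(k)$ with the following property. For every $k$, every prior, and all sub-convex utilities $U_1,\dots,U_k$, some mechanism $Q$ satisfies

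$$\varepsilon_m(Q)\le\Gamma(k),\qquad U_j(Q)\ge\rho\,U_j^*(\varepsilon)\quad\text{for all }j\in[k].$$

The supremum of the achievable fractions is denoted by $\rho^*(\varepsilon)$.

Note that $\Gamma$ may not depend on the prior. Otherwise, publishing $X$ itself would qualify.

### B. Relation to Independent Releases

Given factorizations $K_j=w_jf_j$ and a joint output $\mathbf y=(y_1,\dots,y_k)$, define

$$R_x(\mathbf y)=\prod_jK_j(y_j|x),\qquad w(\mathbf y)=\prod_jw_j(y_j),\qquad a(\mathbf y)=\sum_z\pi(z)\prod_jf_j(z,y_j).$$

Thus $R_x$ is the law of independent releases, and $a(\mathbf y)$ is the prior mass that $\mathbf y$ does not rule out. We have

$$R_x(\mathbf y)\le w(\mathbf y),\qquad\sum_x\pi(x)R_x(\mathbf y)=w(\mathbf y)a(\mathbf y). \tag{3}$$

**Proposition 1.** Let $\delta_j=1-e^{-\varepsilon_j}$. Over all priors and all $\varepsilon_j$-PML mechanisms, the supremum of the leakage of independent releases is $-\log(1-\sum_j\delta_j)$ if $\sum_j\delta_j<1$, and is infinite otherwise.

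*Proof.* With standard factorizations, $\prod_jf_j\ge1-\sum_j(1-f_j)$ and (1) give $a(\mathbf y)\ge1-\sum_j\delta_j$. The upper bound follows from (3).

Conversely, let $\mathcal X=[k]\cup\{*\}$ with $0<\pi(j)\le\delta_j$, and take binary mechanisms with $K_j(1|x)=\delta_j\mathbf 1\{x\ne j\}$. Each satisfies $\varepsilon_j$-PML. The output $(1,\dots,1)$ identifies $X=*$, so it leaks $-\log(1-\sum_j\pi(j))$. Optimizing over $\pi$ completes the proof. ∎

## IV. Coupled Privacy Mechanisms

### A. Lossless Composition Below the Golden Ratio

The condition $\varepsilon<\log\varphi$ is equivalent to $2\sinh\varepsilon<1$. For $\tau\in(0,1)$ and $2\sinh\varepsilon\le1-\tau$, define

$$c_\tau(\varepsilon)=2\log\frac{2\cosh(\varepsilon/2)}{1+\sqrt{1-\frac{2\sinh\varepsilon}{1-\tau}}}.$$

For fixed $\tau$, we have $c_\tau(\varepsilon)=\varepsilon/(1-\tau)+O(\varepsilon^2)$.

**Theorem 1 (Lossless composition).** Let $\tau\in(0,1)$. Suppose $K_j$ satisfies $\varepsilon_j$-PML with $2\sinh\varepsilon_j\le1-\tau$ for each $j\in[k]$. Then there is a coupling $Q$ with

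$$\varepsilon_m(Q)\le\sum_{j=1}^kc_\tau(\varepsilon_j)+\log\frac{27}{4\tau^2}.$$

Given $x$, one can sample exactly from $Q(\cdot|x)$ with an expected number of real-arithmetic operations and random draws that is polynomial in $N$, $k$, $\max_j|\mathcal Y_j|$ and $1/\tau$.

**Corollary 1.** Let $K_j$ satisfy $\varepsilon_j$-PML, and let $S=\sum_j\varepsilon_j$.

(i) If all $\varepsilon_j<\log\varphi$, some coupling has leakage at most $4S+\log\frac{27}{4\tau^2}$, where $\tau=\min\{\frac15,\,1-2\sinh(\max_j\varepsilon_j)\}$.

(ii) If all $\varepsilon_j\le0.4$, some coupling has leakage at most

$$S+6\sum_j\varepsilon_j^2+2\log(S+6)+3 .$$

In both cases, for any sub-convex utilities $U_1,\dots,U_k$, one mechanism obeying the stated bound attains at least $U_j^*(\varepsilon_j)$ for every $j$.

Both statements are proved in Appendix A.

**Example 1.** Let $\varepsilon_j=0.01$. By Proposition 1, $101$ independent releases can already leak an arbitrarily large amount. By Corollary 1, any $1000$ such mechanisms have a coupling with leakage below $19.2$, compared with a budget sum of $10$.

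*Interpretation.* The construction draws one decoy $Z\sim\pi$ and tries to choose every output so that it is plausible for both $X$ and $Z$. By (1) and (2), an output rules out a fraction $1-e^{-\varepsilon}$ of the decoys, and a decoy forbids at most a fraction $e^\varepsilon-1$ of the outputs. Decoys and outputs can be matched without changing either distribution when these fractions sum to at most one. Their sum is $2\sinh\varepsilon$, which explains the golden ratio.

The decoy makes joint outputs with small $a(\mathbf y)$ unlikely, but an almost-sure guarantee requires them to be impossible. We therefore remove them and spread their coordinates over other joint outputs, which restores every marginal exactly.

### B. Lower Bounds on the Joint Leakage

The next result shows that the leading term in Corollary 1(ii) is optimal, and that exact additivity fails.

**Proposition 2.**

(i) If all $e^{\varepsilon_j}$ are rational, there are a prior and sub-convex utilities such that every mechanism with $U_j(Q)\ge U_j^*(\varepsilon_j)$ for all $j$ has leakage at least $\sum_j\varepsilon_j$.

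(ii) Let $n\ge3$ be an integer and $\varepsilon=\log\frac n{n-1}$. For each $k$, there are a prior and $k$ mechanisms satisfying $\varepsilon$-PML whose couplings all have leakage at least

$$\Bigl(\frac{n-1}{n}\,k-\sqrt k\Bigr)\log\frac{n-1}{n-2}.$$

The coefficient of $k$ is strictly larger than $\varepsilon$.

Appendix B contains the proof.

### C. Optimal Retention for All Privacy Levels

We now show that the threshold in Theorem 1 is inherent to PML, and we determine how much utility must be given up above it.

**Theorem 2.** For every $\varepsilon>0$,

$$\rho^*(\varepsilon)=\begin{cases}1,&e^\varepsilon\le\varphi,\\[2pt] \dfrac1{e^\varepsilon(e^\varepsilon-1)},&\varphi\le e^\varepsilon\le2,\\[8pt] e^{-\varepsilon},&e^\varepsilon\ge2.\end{cases} \tag{4}$$

Every $\rho<\rho^*(\varepsilon)$ is achievable with $\Gamma(k)=O(k)$, where the constant depends only on $\varepsilon$ and $\rho$.

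Conversely, let $\varepsilon>\log\varphi$ and $\rho^*(\varepsilon)<\rho\le1$. There is a number $k=k(\varepsilon,\rho)$ such that the following hold for all sufficiently small $\eta>0$, for a prior on $k+1$ symbols in which one symbol $*$ has probability $\eta$.

(i) There are $k$ binary-output $\varepsilon$-PML mechanisms such that every coupling has an output that identifies $X=*$ with certainty.

(ii) There are $k$ sub-convex utilities such that every mechanism with $U_j(Q)\ge\rho\,U_j^*(\varepsilon)$ for all $j$ has an output that gives $*$ posterior probability greater than $1/2$.

The proof is in Appendix C. The utilities in (ii) are hockey-stick divergences, so they belong to the hypothesis testing class discussed in [1].

**Example 2.** Let $\mathcal X=\mathbb Z_5\cup\{*\}$, with $\pi(*)=\eta\le0.03$ and the remaining mass uniform. For $j\in\mathbb Z_5$, let $K_j$ output $1$ with probability $0.65$ if $X\notin\{j+1,j+2\}$, and output $0$ otherwise. Each $K_j$ satisfies $\log\frac53$-PML.

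A symbol in $\mathbb Z_5$ can produce at most three ones, whereas $*$ produces $3.25$ ones on average. Every coupling therefore sometimes discloses $*$, and it leaks $\log(1/\eta)$.

### D. Coupled Mechanisms for Sequential Releases

Theorem 1 uses all mechanisms at once. The same range of budgets can be handled when each release must be made before the next mechanism is known.

**Theorem 3.** Fix a prior, an integer $k\ge1$ and $\tau\in(0,\frac15]$. There is a rule that receives $(K_t,\varepsilon_t)$ at time $t\le k$ and immediately releases $Y_t$, with the following guarantee. For every fixed sequence in which $K_t$ satisfies $\varepsilon_t$-PML and $2\sinh\varepsilon_t\le1-\tau$, and for every $t\le k$, the law of $(Y_1,\dots,Y_t)$ given $X$ is a coupling of $K_1,\dots,K_t$ with leakage at most

$$7\sum_{j\le t}\varepsilon_j+\log\frac{350k^2}{\tau}.$$

Appendix D gives the rule and its analysis. We make no efficiency claim for this rule.

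**Remark 1.** The sequence of mechanisms is unknown in advance, but it may not depend on the released values. Requiring the law $K_t(\cdot|x)$ conditionally on every history would force independent releases, to which Proposition 1 applies.

## V. Conclusions

For a known prior and non-adaptively chosen releases, PML mechanisms can be designed one task at a time. If every budget is below $\log\varphi$, they can be combined without any change to the individual channels, and for many small budgets the joint leakage is asymptotically at most their sum. Above $\log\varphi$, the worst-case loss of sub-convex utility is given exactly by (4). We have not determined whether exact couplings of bounded leakage exist at $\varepsilon=\log\varphi$ itself. The exact cost per release for a fixed budget also remains open.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

The proof has three steps. Lemma 1 matches decoys with outputs. Lemma 2 turns this matching into a kernel that carries over a given output with probability $\tau$. Lemma 3 uses these kernels to eliminate all joint outputs that leak too much.

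For $d,b>0$ with $d+b\le1$, let

$$L(d,b)=\frac{(1-\sqrt{1-d-b})^2}{db}=\frac{(d+b)^2}{db\,(1+\sqrt{1-d-b})^2}.$$

**Lemma 1.** The constant $L=L(d,b)$ satisfies $L(1-d)\ge1$ and $L(1-b)\ge1$. Further, let $\nu$ be a distribution with full support on $\mathcal X$, let $q$ be a distribution on $\mathcal Y$, and let $f:\mathcal X\times\mathcal Y\to[0,1]$ satisfy

$$\sum_z\nu(z)(1-f(z,y))\le d\quad\forall y,\qquad\sum_yq(y)(1-f(z,y))\le b\quad\forall z.$$

Then there is a kernel $\gamma$ with $\nu\gamma=q$ and $\gamma(y|z)\le Lf(z,y)q(y)$.

*Proof.* Put $r=1-\sqrt{1-d-b}$, so that $dbL=r^2$ and $d+b=2r-r^2$. For all real $t$,

$$r^2t(t-1)-\bigl((d+b)t-1\bigr)=(rt-1)^2\ge0. \tag{5}$$

Taking $t=1/d$ and $t=1/b$ gives the first two claims.

Next, we show that

$$u+v-1\le L\bigl(uv-\min\{dv,bu\}\bigr)\qquad\text{for all }u,v\in[0,1]. \tag{6}$$

By symmetry, assume $dv\le bu$. Then $u\in[dv/b,1]$, and the right side equals $Lv(u-d)$. Both sides are affine in $u$, so it suffices to check the endpoints. At $u=dv/b$, the inequality is (5) with $t=v/b$. At $u=1$, it follows from $L(1-d)\ge1$.

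Now form a network with capacity $\nu(z)$ from the source to $z$, capacity $L\nu(z)q(y)f(z,y)$ from $z$ to $y$, and capacity $q(y)$ from $y$ to the sink. Consider a cut with $A\subseteq\mathcal X$ on the source side and $B\subseteq\mathcal Y$ on the sink side. Put $u=\nu(A)$ and $v=q(B)$. The hypotheses give

$$\sum_{z\in A,\,y\in B}\nu(z)q(y)f(z,y)\ge uv-\min\{dv,bu\}.$$

By (6), the cut has capacity at least $(1-u)+(1-v)+(u+v-1)=1$. Hence there is a flow of value one, and it saturates all source and sink edges. Dividing the flow from $z$ to $y$ by $\nu(z)$ gives $\gamma(y|z)$. ∎

**Lemma 2.** Let $K=wf$ be a factorization, fix $x$, and put $q=K(\cdot|x)$ and $\bar f(y)=\sum_z\pi(z)f(z,y)$. Let $\tau\in(0,1)$ and $d,b>0$ with $d+b\le1$. Suppose

$$1-\bar f(y)\le(1-\tau)d\quad\forall y,\qquad\sum_yq(y)(1-f(z,y))\le b\quad\forall z.$$

Then there is a kernel $T(y'|y,z)$ such that

$$\sum_z\pi(z)T(y'|y,z)=\tau\mathbf 1\{y'=y\}+(1-\tau)q(y'), \tag{7}$$

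$$\sum_yq(y)T(y'|y,z)\le L\,f(z,y')q(y'). \tag{8}$$

One may take $L=L(d,b)+1$ in general, and $L=L(d,b)$ if $\bar f$ is constant.

*Proof.* Since $d<1$, we have $\bar f(y)>\tau$. Define

$$p(z,y)=\frac{\tau f(z,y)}{\bar f(y)}<1,\qquad\nu_y(z)=\frac{\pi(z)(1-p(z,y))}{1-\tau}.$$

Each $\nu_y$ is a distribution with full support, and $\nu_y\le\pi/(1-\tau)$. Lemma 1 therefore applies to $(\nu_y,q,f)$ and yields a kernel $\gamma_y$. Set

$$T(y'|y,z)=p(z,y)\mathbf 1\{y'=y\}+(1-p(z,y))\,\gamma_y(y'|z).$$

Then (7) follows from $\sum_z\pi(z)p(z,y)=\tau$ and $\nu_y\gamma_y=q$. The left side of (8) is at most

$$f(z,y')q(y')\Bigl[\frac\tau{\bar f(y')}+L(d,b)\Bigl(1-\sum_yq(y)p(z,y)\Bigr)\Bigr].$$

The bracket is at most $1+L(d,b)$. If $\bar f$ is constant, then $\sum_yq(y)p(z,y)\ge\tau(1-b)/\bar f$. In that case the bracket is at most $L(d,b)$, because $L(d,b)(1-b)\ge1$. ∎

**Lemma 3.** Let $\tau\in(0,1)$. Suppose that for every $j$ and $x$, the factorization $K_j=w_jf_j$ admits a kernel satisfying (7) and (8), with a constant $L_j$ that does not depend on $x$. Put $\Lambda=\prod_jL_j$. Then there is a coupling with leakage at most $\log\frac{27\Lambda}{4\tau^2}$.

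*Proof.* Define the set of bad outputs

$$B=\Bigl\{\mathbf y:a(\mathbf y)<\frac\tau{3\Lambda}\Bigr\},$$

and let $G$ be its complement. These sets do not depend on $x$.

Fix $x$. Write $q_j=K_j(\cdot|x)$ and $R=R_x$, and let $T_j$ be the corresponding kernels. Run them with a common decoy:

$$T(\mathbf y'|\mathbf y)=\sum_z\pi(z)\prod_jT_j(y_j'|y_j,z).$$

For any measure $\sigma$ with marginals $\sigma_j$, equations (7) and (8) give

$$(\sigma T)_j=\tau\sigma_j+(1-\tau)|\sigma|q_j,\qquad(RT)(\mathbf y)\le\Lambda a(\mathbf y)R(\mathbf y). \tag{9}$$

The positive linear operator $\mathcal A\sigma=\tau^{-1}(\sigma T)\mathbf 1_B$ therefore satisfies $\mathcal AR\le R/3$. Hence the series $\sigma=\sum_{n\ge0}\mathcal A^n(R\mathbf 1_B)$ converges, and

$$0\le\sigma\le\tfrac32R,\qquad\sigma=(R+\tau^{-1}\sigma T)\mathbf 1_B. \tag{10}$$

Define the nonnegative measure

$$W=(R+\tau^{-1}\sigma T)\mathbf 1_G=R+\tau^{-1}\sigma T-\sigma .$$

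By (9), the terms $\sigma_j$ cancel in the $j$th marginal of $W$. That marginal is thus $|W|\,q_j$, where

$$|W|=1+\frac{1-\tau}{\tau}|\sigma|\in\Bigl[1,\frac3{2\tau}\Bigr].$$

Setting $Q(\cdot|x)=W/|W|$ for every $x$ gives a coupling supported on $G$.

For $\mathbf y\in G$ and every $x$, equations (9) and (10) yield

$$\frac{2\tau}3R_x(\mathbf y)\le Q(\mathbf y|x)\le\Bigl(1+\frac{3\Lambda}{2\tau}a(\mathbf y)\Bigr)R_x(\mathbf y).$$

Combining this with (3) and $a(\mathbf y)\ge\tau/(3\Lambda)$, we obtain

$$\frac{Q(\mathbf y|x)}{P_Q(\mathbf y)}\le\frac3{2\tau}\Bigl(\frac1{a(\mathbf y)}+\frac{3\Lambda}{2\tau}\Bigr)\le\frac{27\Lambda}{4\tau^2}.$$

This proves the lemma. ∎

*Proof of the leakage bound in Theorem 1.* Use the standard factorizations and set

$$d_j=\frac{1-e^{-\varepsilon_j}}{1-\tau},\qquad b_j=\frac{e^{\varepsilon_j}-1}{1-\tau}.$$

Then $d_j+b_j=2\sinh\varepsilon_j/(1-\tau)\le1$. By (1) and (2), Lemma 2 applies with constant $\bar f_j$. Since $(d_j+b_j)^2/(d_jb_j)=4\cosh^2(\varepsilon_j/2)$, the resulting constant is $L_j=e^{c_\tau(\varepsilon_j)}$. Lemma 3 gives the bound. ∎

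*Proof of the sampling claim.* Keep the notation of Lemma 3. For $\mathbf y\in B$ with $R(\mathbf y)>0$, let

$$r(\mathbf y)=\frac{(RT)(\mathbf y)}{\tau R(\mathbf y)}\le\frac13 .$$

If $r(\mathbf y)>0$, define the reversed kernel $\overleftarrow T(\mathbf y'|\mathbf y)=R(\mathbf y')T(\mathbf y|\mathbf y')/(RT)(\mathbf y)$.

> **Algorithm 1: Exact sampling from $Q(\cdot|x)$**
>
> Repeat until an output is released:
> 1. Draw $\mathbf y\sim R$.
> 2. If $\mathbf y\in G$, release it with probability $2\tau/3$.
> 3. If $\mathbf y\in B$ and $\mathrm{Coin}(\mathbf y)=1$, draw $\mathbf y'\sim T(\cdot|\mathbf y)$, and release $\mathbf y'$ if it lies in $G$.
>
> $\mathrm{Coin}(\mathbf y)$: If $\mathbf y\in G$, return $0$. Otherwise:
> - with probability $2/3$, return $1$;
> - with probability $r(\mathbf y)$, draw $\mathbf y'\sim\overleftarrow T(\cdot|\mathbf y)$ and return $\mathrm{Coin}(\mathbf y')$;
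> - with the remaining probability, return $0$.

The probability $g(\mathbf y)$ that the coin returns $1$ vanishes on $G$. On $B$, it satisfies

$$g(\mathbf y)=\tfrac23+r(\mathbf y)\sum_{\mathbf y'}\overleftarrow T(\mathbf y'|\mathbf y)g(\mathbf y').$$

This equation has a unique solution because $r\le1/3$. By (10), the solution is $g=2\sigma/(3R)$. One round therefore releases an output according to the measure

$$\tfrac{2\tau}3R\mathbf 1_G+\tfrac23(\sigma T)\mathbf 1_G=\tfrac{2\tau}3W.$$

Hence the released output has law $Q(\cdot|x)$. The expected number of rounds is at most $3/(2\tau)$, and each coin makes at most $3/2$ calls on average.

The kernels $T_j$ require one maximum flow for each pair $(j,y_j)$. The quantities $a$ and $RT$ are sums of $N$ products. Both $T$ and $\overleftarrow T$ are explicit mixtures of $N$ product distributions. Every step thus takes polynomially many operations. ∎

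*Proof of Corollary 1.* Let $h(s)=2\log\frac2{1+\sqrt{1-2s}}$ for $s\in[0,\frac12]$. The series for the logarithm of the Catalan generating function gives $h(s)=\sum_{n\ge1}\binom{2n}n\frac{(s/2)^n}n$. Thus $h$ is increasing and convex, and $(h(s)-s)/s^2$ is increasing. Evaluating at $s=\frac12$ shows that $h(s)\le s+3.55s^2$. Moreover,

$$c_\tau(\varepsilon)=2\log\cosh(\varepsilon/2)+h\Bigl(\frac{\sinh\varepsilon}{1-\tau}\Bigr).$$

(i) The function $c_\tau$ is convex and vanishes at zero. For $\tau\le\frac15$, its domain ends at a point $\varepsilon\ge0.39$, where its value is $\log(2+2\cosh\varepsilon)\le\log(2+\sqrt5)<1.45$. Hence, throughout the domain,

$$c_\tau(\varepsilon)\le4\varepsilon\quad\text{and}\quad e^{c_\tau(\varepsilon)}<5\qquad\text{for }\tau\le\tfrac15. \tag{11}$$

Theorem 1 now gives (i).

(ii) Take $\tau=1/(S+6)$, which is admissible since $2\sinh0.4<5/6$. Put $s_j=\sinh\varepsilon_j/(1-\tau)$. On $[0,0.4]$ we have $\sinh\varepsilon\le\varepsilon+0.07\varepsilon^2$. Therefore

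$$s_j\le1.24\,\varepsilon_j,\qquad\sum_js_j\le S+1+0.084\sum_j\varepsilon_j^2.$$

Together with $2\log\cosh(\varepsilon/2)\le\varepsilon^2/4$, this gives $\sum_jc_\tau(\varepsilon_j)\le S+1+6\sum_j\varepsilon_j^2$. The claim follows since $\log(27/4)<2$.

For the last statement, couple mechanisms $K_j$ that attain $U_j^*(\varepsilon_j)$. Each $K_j$ arises from $Q$ by merging outputs, so $U_j(Q)\ge U_j(K_j)$. ∎

### B. Proof of Proposition 2

For any input $X'$ to a mechanism $Q$, whether or not $X'\sim\pi$, the output $Y$ satisfies

$$I(X';Y)\le\mathbb E\log\frac{Q(Y|X')}{P_Q(Y)}\le\varepsilon_m(Q). \tag{12}$$

(i) Write $e^{\varepsilon_j}=n_j/m_j$. Let $X=(X_1,\dots,X_k)$ have independent coordinates, with $X_j$ uniform on $\mathbb Z_{n_j}$. Take the sub-convex utilities $U_j=I(X_j;Y)$.

As in [1, Theorem 4], release a uniformly random cyclic interval of length $m_j$ that contains $X_j$. This mechanism satisfies $\varepsilon_j$-PML and has utility $\varepsilon_j$, so $U_j^*(\varepsilon_j)\ge\varepsilon_j$. By independence, $I(X;Y)\ge\sum_jI(X_j;Y)$. The claim follows from (12).

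(ii) Let $\mathcal X=[n]^k$ and $\eta=n^{-k}$. Let $\pi$ mix the uniform distribution on the $n$ constant sequences, with weight $1-\eta$, and the uniform distribution on $\mathcal X$, with weight $\eta$. Let $K_j$ output a uniform element of $[n]\setminus\{x_j\}$. Since $X_j$ is uniform, $K_j$ satisfies $\varepsilon$-PML.

Let $Q$ be a coupling. If some output contains all $n$ symbols, it rules out every constant sequence. It then leaks at least $\log(1/\eta)=k\log n$, which exceeds the claimed bound. We may thus assume that every output $\mathbf y$ misses some symbol $z(\mathbf y)$.

Let $V(\cdot|\mathbf y)$ be the product distribution whose $j$th factor gives mass $1/n$ to $z(\mathbf y)$, mass $0$ to $y_j$, and mass $\frac{n-1}{n(n-2)}$ to each other symbol. For $X'$ uniform on $\mathcal X$, nonnegativity of relative entropy gives

$$I(X';Y)\ge\mathbb E\log\bigl(n^kV(X'|Y)\bigr)=\mathbb E\bigl|\{j:X_j'\ne z(Y)\}\bigr|\cdot\log\frac{n-1}{n-2}.$$

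The $n$ symbol counts of $X'$ have mean $k/n$, and their variances sum to less than $k$. The largest count therefore has expectation at most $k/n+\sqrt k$. With (12), this proves the bound.

Finally, $(1+1/m)^{m+1}$ is strictly decreasing in $m$. Hence $(n-1)\log\frac{n-1}{n-2}>n\log\frac n{n-1}$. ∎

### C. Proof of Theorem 2

Put $\delta=1-e^{-\varepsilon}$ and $\beta=\min\{1,e^\varepsilon-1\}$. The right side of (4) equals $\rho_0=\min\{1,(1-\delta)/\beta\}$.

*Achievability.* Let $0<\rho<\rho_0$, and let $K_j$ attain $U_j^*(\varepsilon)$. Let $K_j'$ return the output of $K_j$ with probability $\rho$, and an erasure symbol $\perp$ otherwise. Homogeneity and nonnegativity give $U_j(K_j')\ge\rho\,U_j^*(\varepsilon)$.

Factorize $K_j'$ by keeping the standard $f_j$ on the original outputs and setting $f_j(\cdot,\perp)=1$. Put $b=\rho\beta$ and $d=1-b$. Then $d>\delta$, so $\tau=1-\delta/d$ lies in $(0,1)$. By (1) and (2), the hypotheses of Lemma 2 hold. Since $L(d,b)=1/(db)$, Lemma 3 yields a coupling $Q$ of $K_1',\dots,K_k'$ with

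$$\varepsilon_m(Q)\le k\log\Bigl(1+\frac1{db}\Bigr)+\log\frac{27}{4\tau^2}.$$

It satisfies $U_j(Q)\ge U_j(K_j')$ for all $j$, so $\rho$ is achievable with $\Gamma(k)=O(k)$.

*Converse.* Let $\varepsilon>\log\varphi$ and $\rho_0<\rho\le1$. Define $\psi(p)=\min\{1,\delta/(1-p)\}$. Then $\psi(\delta)=\beta$, and $\rho\psi(\delta)>1-\delta$. By continuity, there are integers $1\le m<k$ with $m/k\le\delta$ and $\rho\psi(m/k)>1-m/k$. For all sufficiently small $\eta$, the numbers $p=(1-\eta)m/k$ and $\alpha=\psi(p)$ then satisfy

$$k\rho\alpha>k-m. \tag{13}$$

Let $\mathcal X=\mathbb Z_k\cup\{*\}$, with $\pi(*)=\eta$ and the remaining mass uniform. For $j\in\mathbb Z_k$, let $A_j=\{j+1,\dots,j+m\}$. Each $A_j$ has probability $p$, and each element of $\mathbb Z_k$ lies in exactly $m$ of these sets. Define binary mechanisms by

$$K_j(1|x)=\alpha\mathbf 1\{x\notin A_j\}.$$

The outputs $1$ and $0$ leak $-\log(1-p)$ and $-\log(1-\alpha(1-p))$, respectively. Both are at most $\varepsilon$, since $p\le\delta$ and $\alpha(1-p)\le\delta$.

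(i) In any coupling, an input in $\mathbb Z_k$ produces at most $k-m$ ones. By (13), the input $*$ produces $k\alpha>k-m$ ones on average. Some output is therefore possible only under $*$.

(ii) Let $U_j$ be the sub-convex utility given by

$$\mu_j(v)=\max\Bigl\{0,\;v(*)-\frac1\eta\sum_{z\in A_j}v(z)\Bigr\}.$$

This is a hockey-stick divergence between the output laws under $X=*$ and under $X$ uniform on $A_j$. We have $U_j^*(\varepsilon)\ge U_j(K_j)\ge\alpha$.

Suppose no output of $Q$ gives $*$ posterior probability greater than $1/2$. Then each column $v=Q(y|\cdot)$ satisfies

$$\eta\,v(*)\le\sum_{z\in\mathbb Z_k}\pi(z)v(z)\le\max_{z\in\mathbb Z_k}v(z).$$

Fix a maximizing $z$. For the $m$ indices $j$ with $z\in A_j$, we get $\mu_j(v)=0$. For the other indices, $\mu_j(v)\le v(*)$. Summing over $j$ and $y$ gives

$$\sum_jU_j(Q)\le k-m<k\rho\alpha .$$

Hence $U_j(Q)<\rho\,U_j^*(\varepsilon)$ for some $j$, which proves (ii).

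Retaining the fraction $\rho$ thus requires leakage greater than $\log\frac1{2\eta}$. Since $k$ is fixed and $\eta$ is arbitrarily small, $\rho$ is not achievable. Therefore $\rho^*(\varepsilon)=\rho_0$. ∎

### D. Proof of Theorem 3

Use standard factorizations, and define $R_x$, $w$ and $a$ for prefixes $y^t=(y_1,\dots,y_t)$ as in Section III-B. For the empty prefix, all three equal one. Write $P_t=P_{K_t}$, $\delta_t=1-e^{-\varepsilon_t}$ and $S_t=\sum_{j\le t}\varepsilon_j$. Set

$$\kappa=\frac\tau{50k},\qquad\theta_t=\frac\kappa k\,e^{-4S_t},\qquad G_t(y^{t-1})=\{y_t:a(y^t)\ge\theta_t\}.$$

The rule will always release an element of $G_t(y^{t-1})$. Fix the input $x$, and write $q_t=K_t(\cdot|x)$.

*Step 1: Many outputs are allowed.* Suppose $a(y^{t-1})\ge\theta_{t-1}$, which holds for the empty prefix. Abbreviate $G_t=G_t(y^{t-1})$. With $u=e^{-\varepsilon_t}>1/\varphi$, we have $2u-1-u^3=(1-u)(u^2+u-1)\ge0$. That is,

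$$1-2\delta_t\ge e^{-3\varepsilon_t}.$$

As a function of $y_t$, the quantity $1-a(y^t)/a(y^{t-1})$ is nonnegative and has mean $\delta_t$ under $P_t$, by (1). Outside $G_t$, it exceeds $1-e^{-4\varepsilon_t}\ge2\delta_t$. Markov's inequality gives $P_t(G_t)\ge\frac12$.

Since $q_t=e^{\varepsilon_t}P_tf_t(x,\cdot)$, equation (1) also gives

$$e^{\varepsilon_t}\bigl(P_t(G_t)-\delta_t\bigr)\le q_t(G_t)\le e^{\varepsilon_t}P_t(G_t).$$

Put $g_t=e^{\varepsilon_t}P_t(G_t)$, which depends on the history but not on $x$. We conclude that

$$e^{-3\varepsilon_t}g_t\le q_t(G_t)\le g_t,\qquad q_t(G_t)\ge1-\frac{e^{\varepsilon_t}}2>\frac16. \tag{14}$$

*Step 2: The release rule.* At the start, draw a decoy $Z\sim\pi$. Independently, declare the process *detached* with probability $\kappa$ and *attached* otherwise.

At time $t$, let $T_t$ be the kernel of Lemma 2 used in the proof of Theorem 1, with constant $L_t=e^{c_\tau(\varepsilon_t)}$. Let $\sigma_t$ be a distribution, to be chosen in Step 3, from the compact convex set

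$$\Sigma_t=\{\sigma\text{ a distribution on }\mathcal Y_t:\ |\sigma(y)-q_t(y)|\le q_t(y)/k\ \ \forall y\}.$$

Draw a proposal $\hat Y_t$ from $\sum_y\sigma_t(y)T_t(\cdot|y,Z)$, regardless of the state. If the process is attached and $\hat Y_t\in G_t$, release $\hat Y_t$. Otherwise the process is detached from now on, and it releases a fresh sample from $q_t$ conditioned on $G_t$.

Given $Z=z$, the proposals are independent. By (8), the law of $\hat Y_t$ given $Z=z$ is at most $(1+\frac1k)L_tf_t(z,\cdot)q_t$. By (11), this is at most $10q_t$. Equation (11) and $(1+\frac1k)^k\le3$ also give

$$\mathbb P[\hat Y^t=y^t]\le3e^{4S_t}a(y^t)R_x(y^t). \tag{15}$$

Let $E_t$ be the event that the process changes from attached to detached at time $t\ge1$. On $E_t$, we have $Y^{t-1}=\hat Y^{t-1}$ and $a(\hat Y^t)<\theta_t$. Hence

$$\mathbb P[E_t,\ \hat Y^t=y^t]\le\frac{3\kappa}kR_x(y^t). \tag{16}$$

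In particular, the event $D_t$ that the process is detached after step $t$ has probability at most $4\kappa$. These bounds hold for all choices $\sigma_j\in\Sigma_j$.

*Step 3: Exact marginals.* Suppose $\sigma_1,\dots,\sigma_{t-1}$ have been chosen. Define

$$\xi(y)=\mathbb P[D_t,\ \hat Y_t=y],\qquad\xi'(y)=\mathbb P[D_t,\ Y_t=y].$$

These measures have equal mass and are affine functions of $\sigma_t$. Splitting $D_t=D_{t-1}\cup E_t$ and using (16) gives $\xi\le(40\kappa+3\kappa)q_t$. By (14), $\xi'\le24\kappa q_t$. Thus $|\xi(y)-\xi'(y)|\le\tau q_t(y)/k$ for all $y$.

It follows that the affine map $\sigma_t\mapsto q_t+(\xi-\xi')/\tau$ sends $\Sigma_t$ into itself. By Brouwer's theorem it has a fixed point, which we take as $\sigma_t$. By (7), the law of $Y_t$ is then

$$\tau\sigma_t+(1-\tau)q_t-\xi+\xi'=q_t .$$

This choice uses no information about later mechanisms.

*Step 4: Leakage.* Let $Q$ be the channel from $X$ to $Y^t$. Fix a possible output $y^t$, so that $y_j\in G_j$ for all $j\le t$.

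The event that the process is detached from the start contributes $\kappa R_x(y^t)/\prod_jq_j(G_j)$ to $Q(y^t|x)$. This holds for every $x$, so (3) and (14) give

$$P_Q(y^t)\ge\frac{\kappa\,w(y^t)a(y^t)}{\prod_jg_j}.$$

By (16) and $q_j(G_j)\le1$, each event $E_i$ contributes at most $\frac{3\kappa}kR_x(y^t)/\prod_jq_j(G_j)$. The contribution of never detaching is bounded by (15). Summing these contributions and using (3) and (14), we get

$$Q(y^t|x)\le\bigl(4\kappa+3e^{4S_t}a(y^t)\bigr)\frac{R_x(y^t)}{\prod_jq_j(G_j)}\le\bigl(4\kappa+3e^{4S_t}a(y^t)\bigr)\frac{e^{3S_t}w(y^t)}{\prod_jg_j}.$$

Since $a(y^t)\ge\theta_t$, we conclude that

$$\frac{Q(y^t|x)}{P_Q(y^t)}\le e^{3S_t}\Bigl(\frac4{\theta_t}+\frac{3e^{4S_t}}\kappa\Bigr)\le\frac{7k}\kappa e^{7S_t}=\frac{350k^2}\tau e^{7S_t}.$$

This proves the theorem. ∎
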